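# A Short Regret Analysis of Multi-Fidelity Tree Search: A Last-Visit Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the simple regret bound of Sen, Kandasamy and Shakkottai for MFHOO, a tree-search algorithm that optimizes a function from noisy and biased queries under a cost budget. Earlier analyses count the visits to each sub-optimal cell and multiply by the worst loss in that cell. We instead read the total regret incurred in a cell from its upper confidence bound, at the last optimistic visit. No expected visit counts are estimated, and the only outside result we need is Ville's inequality. The proof uses smoothness only on the cells that contain the optimum, so it also establishes the regret bound of HOO under this weaker assumption.

## 1 Introduction

In black-box optimization one searches for a maximizer of a function $f$ on a domain $\mathcal X$ by making a sequence of noisy queries. Cheaper but biased queries are often available. In hyper-parameter tuning, for example, a model can be trained on part of the data.

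Sen, Kandasamy and Shakkottai [10] proposed MFHOO for this setting, as a multi-fidelity version of the tree-search algorithm HOO [4]. Their main result [10, Theorem 1] bounds its simple regret by $O((C\log n/n)^{1/(d+2)})$. Here $C$ and $d$ measure the number of near-optimal cells, and $n$ is a number of queries that the budget is sure to cover.

Our proof starts from one observation. The index of a cell is built from the average of *all* observations made inside it. If the index is still near the optimal value, then the points queried in that cell were good on average, however bad its other points may be.

The **main contributions** are these:

***(i)*** We prove Theorem 1 of [10], with the same confidence width, budget and rate (Section 5). One deterministic inequality, valid for every cell, replaces the estimates on expected visit counts.

***(ii)*** We bound the average regret at all horizons $m\ge n$ simultaneously. The random time at which the budget runs out then needs no separate analysis.

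***(iii)*** We use only the case $c=0$ of the smoothness assumption of [10]. This also settles a question about HOO recorded in [11] (Corollary 1).

## 2 Related Work

The closest work is [10], together with the analysis of HOO by Bubeck, Munos, Stoltz and Szepesvári [4], whose Lemmas 14–16 it imports or adapts. The later analyses of HOO variants that we know, such as [9, 13], build on the same scheme. We keep one part of it: the tree is pruned at clearly sub-optimal cells and at a depth $H$, which is then tuned. The arguments in [2, 8, 11] treat algorithms that sample a point repeatedly before splitting its cell, and they do not cover MFHOO.

Grill, Valko and Munos [6] introduced the smoothness assumption and the dimension used below. They describe HOO as maximizing the smallest index along a path, and they compare counts of near-optimal cells across depths. We use both ideas. They also assert that the bound for HOO holds under their assumption. Shang, Kaufmann and Valko [11] later pointed out that this was not known, and proved it for the algorithm HCT instead.

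Treating an adaptive procedure as a single arm, judged by its average reward, is familiar from work on combining bandit algorithms [1, 5]. Our Lemma 4 applies that viewpoint to subtrees. Lemma 2 uses two standard tools: the line-crossing inequality (see [7]) and peeling (see [3, Section 2.4.1]).

## 3 Problem Setting

### 3.1 Function Evaluations

The function $f:\mathcal X\to\mathbb R$ attains its maximum $f^*$ at $x^*$. In round $t$ the algorithm picks a point $X_t$ and a fidelity $Z_t\in[0,1]$. It pays $\lambda(Z_t)\ge1$ and observes
$$Y_t=f_{Z_t}(X_t)+\epsilon_t,\qquad\text{where } |f_z(x)-f(x)|\le\zeta(z).$$
The bias function $\zeta$ is decreasing and the cost function $\lambda$ is increasing. The noise is sub-Gaussian in the usual two-sided sense:
$$\mathbb E[e^{s\epsilon_t}\mid\mathcal F_{t-1}]\le e^{s^2\sigma^2/2}\quad\text{for all } s\in\mathbb R.$$
Here $\mathcal F_{t-1}$ is generated by the first $t-1$ rounds and the choices made in round $t$. (The definition in [10] displays only $s\ge0$, but the analysis there uses both tails.)

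### 3.2 Regret

If $\hat X_\Lambda$ is the point returned with budget $\Lambda$, the *simple regret* is $S(\Lambda)=f^*-\mathbb E f(\hat X_\Lambda)$. The *cumulative regret* is the random variable $R(m)=\sum_{t\le m}(f^*-f(X_t))$.

### 3.3 Partitions and Structural Assumptions

**Hierarchical Partitions:** We are given an infinite binary tree of cells with root $\mathcal X$, in which each cell is partitioned by its two children. A cell $v$ has a depth $h(v)$, a representative point $x_v\in v$, and a gap $\Delta_v=f^*-\sup_{x\in v}f(x)$. For parameters $\nu>0$ and $\rho\in(0,1)$, put $\delta_v=\nu\rho^{h(v)}$.

**Assumption 1.** *If $x^*\in v$, then $f\ge f^*-\delta_v$ on $v$.*

This follows from the case $c=0$ of [10, Assumption 1]. Applied to the root, it shows that the regret of any round lies in $[0,\nu]$.

**Definition 1.** *A pair $(C,d)$ with $d\ge0$ is admissible if, for every $h\ge0$, at most $C\rho^{-dh}$ cells of depth $h$ satisfy $\Delta_v\le2\nu\rho^h$.*

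Taking $h=0$ gives $C\ge1$. The near-optimality dimension $d(\nu,\rho)$ is the infimum of the admissible $d$. In [10] it is used with a constant $C(\nu,\rho)$ that makes the pair admissible. We allow any admissible pair, which also covers the case where the infimum is not attained.

## 4 Algorithm

A round *visits* $v$ if it queries $v$ or a descendant of $v$. Let $T_v(t)$ be the number of visits to $v$ in the first $t$ rounds, and let $\hat\mu_v(t)$ be the average observation over those visits. Put $z_h=\zeta^{-1}(\nu\rho^h)$.

If $T_v(t)=0$, set $U_v(t)=B_v(t)=+\infty$. Otherwise, with $v',v''$ the children of $v$, set
$$U_v(t)=\hat\mu_v(t)+\sqrt{\frac{2\sigma^2\log t}{T_v(t)}}+2\delta_v,\qquad B_v(t)=\min\big\{U_v(t),\ \max\{B_{v'}(t),B_{v''}(t)\}\big\}.$$
The term $2\delta_v$ is the term $\nu\rho^h+\zeta(z_h)$ of [10].

> **Algorithm 1: MFHOO** [10]
>
> For $t=0,1,2,\dots$, as long as the cost paid is at most $\Lambda$, play round $t+1$:
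>
> 1. Walk down from the root, always moving to the child with the larger $B(t)$ and breaking ties at random. Stop at the first cell $v$ below the root with $T_v(t)=0$.
> 2. Query $v$, that is, evaluate $x_v$ at fidelity $z_{h(v)}$.
>
> At the end, output a uniformly random queried point.

Each cell is queried at most once. The budget affects only the stopping time, so we regard the run as an initial segment of an infinite run.

**Remark 1.** Every index above uses the current value of $\log t$, as in HOO and in the analysis of [10]. The pseudo-code of [10] recomputes $U$ only along the last path. This cannot be meant literally, because the bound would then be false.

To see this, take $f_z(x)=f(x)=-x$ on $[0,1)$ with dyadic cells, $\nu=1$, $\rho=1/2$ and $\sigma=3$. Let $\epsilon_1=\pm3$ with equal probability, and let all later noise vanish. With probability $1/4$, the cell $[0,1/2)$ is queried first and $\epsilon_1=-3$. Its index is then frozen at a value at most $-2$, while all indices inside $[1/2,1)$ exceed $-1$. Every later round has regret at least $1/2$.

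## 5 Theoretical Results

**Theorem 1.** *Suppose Assumption 1 holds and $(C,d)$ is admissible. Let*
$$n(\Lambda)=\max\Big\{n:\ \sum_{h=1}^n\lambda(z_h)\le\Lambda\Big\}.$$
*There is a constant $K$, depending only on $\rho$, such that whenever $n(\Lambda)\ge3$, Algorithm 1 satisfies*
$$S(\Lambda)\le K\nu\left(\Big(1+\frac{\sigma^2}{\nu^2}\Big)\frac{C\log n(\Lambda)}{n(\Lambda)}\right)^{\frac1{d+2}}.$$

Taking $(C,d)=(C(\nu,\rho),d(\nu,\rho))$ gives Theorem 1 of [10]. The other guarantees in [10], for linearly growing costs and for unknown smoothness, are derived there from this theorem, and we do not revisit them. Our proof is in Appendix A.

**Comparison with the proof in [10]:** That proof decomposes the event that a sub-optimal cell is visited, proves separate tail bounds for optimal and sub-optimal cells, and combines them to bound $\mathbb E T_v(n)$. It then estimates the regret on three classes of cells, using smoothness on every near-optimal cell. Here, Lemma 4 bounds the regret in an arbitrary cell by rearranging the definition of $U_v$, and this bound is summed once.

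The new argument also avoids three steps of [10] that need repair:

- With $\sigma$-sub-Gaussian noise, the stated width gives failure probability $1/t$ per cell and sample size, rather than the $t^{-4}$ available in [4]. The union bounds of [4] are then insufficient.
- The bias and the term $2\delta_v$ can inflate an index by $3\delta_v$, whereas Lemma 4 of [10] allows for only $\delta_v$.
- A bound on $\mathbb E R(n)$ for fixed $n$ need not survive conditioning on the event that the run lasts $n$ rounds.

Our proof also applies to HOO [4]. That algorithm receives unbiased rewards in $[0,1]$, may query any point of the selected cell, and uses the index $\hat\mu_v(t)+\sqrt{2\log t/T_v(t)}+\delta_v$.

**Corollary 1.** *Suppose Assumption 1 holds and $(C,d)$ is admissible. For $n\ge3$, HOO satisfies*
$$\mathbb E R(n)=O\Big(n^{\frac{d+1}{d+2}}(C\log n)^{\frac1{d+2}}\Big),$$
*with an implied constant depending only on $\nu$ and $\rho$.*

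## 6 Conclusion

The index that MFHOO stores at a cell already certifies the regret incurred in that cell. Using it directly removes the visit-count estimates from the analysis, and with them any smoothness requirement on cells that do not contain the optimum.

## Appendix A: Regret Guarantees for MFHOO

The analysis has two steps: **(i)** the budget covers at least $n(\Lambda)$ rounds, and **(ii)** the average regret is small at every later time.

**Lemma 1.** *The first $n(\Lambda)$ rounds cost at most $\Lambda$.*

*Proof.* The cell queried in round $t$ has depth at most $t$. Since $\lambda(z_h)$ is non-decreasing in $h$, that round costs at most $\lambda(z_t)$. ∎

Step (ii) is the following theorem.

**Theorem 2.** *Suppose Assumption 1 holds and $(C,d)$ is admissible. For $n\ge3$, put $\gamma=\big((1+\sigma^2/\nu^2)\,C\log n/n\big)^{1/(d+2)}$. Then, with $K$ depending only on $\rho$,*
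$$\mathbb E\Big[\sup_{m\ge n}\frac{R(m)}m\Big]\le K\nu\gamma .$$

Let $R_v(t)$ and $E_v(t)$ be the sums of $f^*-f(X_s)$ and of $\epsilon_s$, respectively, over the rounds $s\le t$ that visit $v$. Put $W_v(t)=\sqrt{2\sigma^2T_v(t)\log t}$.

A visit to $v$ queries a cell of depth at least $h(v)$, so its bias lies in $[-\delta_v,\delta_v]$. When $T_v(t)\ge1$, multiplying the definition of $U_v(t)$ by $T_v(t)$ therefore gives
$$R_v(t)=T_v(t)\big(f^*-U_v(t)\big)+E_v(t)+W_v(t)+\theta\,\delta_vT_v(t)\qquad\text{for some }\theta\in[1,3].\tag{1}$$
Lemma 3 uses (1) to pass from small regret to a high index, and Lemma 4 uses it in the other direction. We first control the noise term.

**Lemma 2.** *Fix a cell $v$.*

*(a) The non-negative variable $M_v=\sup_{t\ge0}\big(E_v(t)-\delta_vT_v(t)\big)$ satisfies $\mathbb E M_v\le\sigma^2/(2\delta_v)$.*

*(b) For $t\ge2$, we have $\mathbb P\big(E_v(t)+W_v(t)<0\big)\le(1+\log_4t)\,t^{-8/9}$.*

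*Proof.* We may assume $\sigma>0$. Ville's inequality [12] states that a non-negative supermartingale started at $1$ ever reaches $c$ with probability at most $1/c$. For $a,b>0$, $s=2b/\sigma^2$ and either sign, the noise assumption makes $\exp\big(s(\pm E_v(t)-bT_v(t))\big)$ such a supermartingale. Hence
$$\mathbb P\big(\exists t:\ \pm E_v(t)\ge a+bT_v(t)\big)\le e^{-2ab/\sigma^2}.\tag{2}$$

For (a), take $b=\delta_v$ and integrate over $a>0$.

For (b), the event forces $1\le T_v(t)\le t$. Cover $[1,t]$ by at most $1+\log_4t$ intervals $[q,4q]$. For $T\in[q,4q]$ we have $(\sqrt T-\sqrt q)(2\sqrt q-\sqrt T)\ge0$, that is, $3\sqrt{qT}\ge2q+T$. So when $T_v(t)\in[q,4q]$,
$$W_v(t)\ge 2qb+bT_v(t),\qquad\text{where } b=\sqrt{2\sigma^2\log t/(9q)}.$$
By (2) with $a=2qb$, each interval contributes probability at most $e^{-4qb^2/\sigma^2}=t^{-8/9}$. ∎

For $t\ge1$, call round $t+1$ *bad* if it visits a cell $v$ with $U_v(t)<f^*-\nu/t$. All other rounds, including round 1, are *optimistic*. Let $D(m)$ count the bad rounds among the first $m$, and let $D_v(m)$ count those that visit $v$.

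**Lemma 3.** *For $t\ge1$, round $t+1$ is bad with probability at most $K_0/\sqrt t$, where $K_0$ depends only on $\rho$.*

*Proof.* We may assume $t\ge2$. Let $k=O(\log t)$ be the least integer with $\max\{\rho,1/2\}^k\le t^{-2}$, and let $u$ be the cell of depth $k$ that contains $x^*$. It has $2^k\ge t^2$ descendants of depth $2k$, and each round visits at most one of them. By averaging, there is a non-random one, $w$, with $\mathbb P(T_w(t)\ge1)\le1/t$.

By Lemma 2(b), outside an event of probability at most
$$1/t+2k(1+\log_4t)\,t^{-8/9}\le K_0/\sqrt t,$$
we have $T_w(t)=0$, and $E_v(t)+W_v(t)\ge0$ for all $2k$ proper ancestors $v$ of $w$. We show that round $t+1$ is then optimistic.

Each such ancestor $v$ contains $x^*$ or lies inside $u$. Assumption 1 thus gives $R_v(t)\le(\delta_v+\nu/t)T_v(t)$. By (1), $U_v(t)\ge f^*-\nu/t$, and this also holds trivially if $T_v(t)=0$.

Since $B_w(t)=+\infty$, the recursion for $B$, followed from $w$ upwards, gives $B_{\mathcal X}(t)\ge f^*-\nu/t$. Along the walk of round $t+1$ the $B$-values never decrease, and $U\ge B$ at every cell. So the round is optimistic. ∎

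**Lemma 4 (last visit).** *For every cell $v$ and every $m\ge1$,*
$$R_v(m)\le5\delta_vT_v(m)+\frac{\sigma^2\log m}{2\delta_v}+M_v+2\nu+\nu D_v(m).$$

*Proof.* Let $t+1\le m$ be the last optimistic round that visits $v$, and take $t=0$ if there is none. Then $R_v(m)\le R_v(t)+\nu+\nu D_v(m)$. If $T_v(t)=0$, we are done. Otherwise $U_v(t)\ge f^*-\nu/t$, and the first three terms on the right of (1) satisfy
$$T_v(t)\big(f^*-U_v(t)\big)\le\nu,\qquad E_v(t)\le\delta_vT_v(t)+M_v,\qquad W_v(t)\le\delta_vT_v(t)+\frac{\sigma^2\log t}{2\delta_v}.$$
The last bound is the AM–GM inequality. The fourth term of (1) is at most $3\delta_vT_v(t)$. Add these bounds and use $t\le m$. ∎

*Proof of Theorem 2.* Since $R(m)\le\nu m$, we may assume $\gamma<1$. Let $H\ge0$ be the largest integer with $\rho^H\ge\gamma$. Grow a finite, non-random tree $Q$ from the root by splitting each cell $v$ that has $h(v)<H$ and $\Delta_v\le10\delta_v$.

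A leaf $v$ of $Q$ either has depth $H$ or satisfies $R_v(m)\ge\Delta_vT_v(m)\ge10\delta_vT_v(m)$. In both cases,
$$5\delta_vT_v(m)\le\tfrac12R_v(m)+5\nu\rho^HT_v(m).$$
Every round either visits exactly one leaf of $Q$ or queries an internal cell of $Q$. Each internal cell is queried at most once, with regret at most $\nu$. Summing Lemma 4 over the leaves therefore gives
$$R(m)\le\tfrac12R(m)+5\nu\rho^Hm+\nu D(m)+\sum_{v\in Q}\Big(\frac{\sigma^2\log m}{2\delta_v}+M_v+2\nu\Big).$$
For $m\ge n\ge3$ we have $1/m\le\log m/m\le\log n/n$. Hence
$$\sup_{m\ge n}\frac{R(m)}m\le10\nu\rho^H+2\nu\sum_{t\ge1}\frac{\mathbf 1\{\text{round }t+1\text{ is bad}\}}{\max\{n,t\}}+\frac{\log n}n\sum_{v\in Q}\Big(\frac{\sigma^2}{\delta_v}+2M_v+4\nu\Big).\tag{3}$$

The first term of (3) is at most $10\nu\gamma/\rho$. By Lemma 3, the second has expectation at most $8K_0\nu/\sqrt n$. This is at most $8K_0\nu\gamma$, because $C\log n\ge1$ and $d\ge0$.

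For the third term we count the cells of $Q$. Let $j$ be the least integer with $\rho^{j-1}\le1/5$. If $v\in Q$ has depth $h\ge j$, then its parent has gap at most $10\nu\rho^{h-1}\le2\nu\rho^{h-j}$, and so does its ancestor of depth $h-j$. By Definition 1, $Q$ has at most $2^jC\rho^{-dh}$ cells of depth $h$. This bound holds trivially for $h<j$. By Lemma 2(a), the third term has expectation at most
$$\frac{\log n}n\sum_{h=0}^H2^jC\rho^{-dh}\cdot4\nu\Big(1+\frac{\sigma^2}{\nu^2}\Big)\rho^{-h}\ \le\ \frac{2^{j+2}\nu}{1-\rho}\,\gamma^{d+2}\rho^{-(d+1)H}\ \le\ \frac{2^{j+2}}{1-\rho}\,\nu\gamma .$$
The theorem follows with $K=10/\rho+8K_0+2^{j+2}/(1-\rho)$. ∎

*Proof of Theorem 1.* Let $N$ be the number of rounds played, which is finite because $\lambda\ge1$. By Lemma 1, $N\ge n(\Lambda)$, whether or not a final query that overshoots the budget is counted. The output is uniform among the $N$ queried points, so
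$$S(\Lambda)=\mathbb E\Big[\frac{R(N)}N\Big]\le\mathbb E\Big[\sup_{m\ge n(\Lambda)}\frac{R(m)}m\Big].$$
Now apply Theorem 2. ∎

*Proof of Corollary 1.* Centered noise with values in $[-1,1]$ is sub-Gaussian with $\sigma=1$, and the index of HOO satisfies (1) with $\sigma=1$ and $\theta=1$. The proof of Theorem 2 uses the formula for $U_v$ only through (1). Of the queried point, it uses only that it lies in the selected cell. Theorem 2 therefore holds for HOO, and taking $m=n$ gives the claim. ∎
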